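\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SN}{\mathcal{SN}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE\bf Spurious Maxima of the Multivariate Skew-Normal Likelihood and Estimation with the Marginals First}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We describe the local maxima of the likelihood of a correctly specified $p$-variate skew-normal model. When the true distribution is skewed, the expected log-likelihood has exactly two stationary points, the true parameter and the normal fit, and only the first is a local maximum. The sample likelihood behaves differently. For fixed $p$ and $n\to\infty$, its number of local maxima in any compact set containing these two points in its interior converges in distribution to $1+N_p$. Here $N_p$ is an explicit function of a Gaussian cubic form and an independent Gaussian quadratic form. We have $N_1=0$, $N_2$ is Bernoulli$(1/2)$, and $N_p$ is exponentially large with probability tending to one as $p\to\infty$. We then study the second step of the marginals-first method of Mondal and Genton for the skew-normal-Tukey-$h$ distribution, where a correlation matrix must be estimated. For bounded skewness, sufficiently accurate first-step estimates and $n\ge Cp$, the likelihood in this step has a single stationary point with high probability, and a generalized EM algorithm with a convex M-step converges to it from every starting value.

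\section{Introduction}

The multivariate skew-normal distribution of Azzalini and Dalla Valle (1996) underlies many models for asymmetric data. One of them is the skew-normal-Tukey-$h$ distribution of Mondal and Genton (2024), which gives each coordinate its own tail weight. Two ways of fitting such models are available:
\begin{enumerate}
\item {\bf Joint maximization} of the likelihood over all parameters by a local numerical method, as in Azzalini and Capitanio (1999).
\item {\bf Marginals first}, as proposed by Mondal and Genton (2024). Each coordinate is fitted separately, and the correlation matrix of the latent skew-normal vector is then estimated with the other parameters held fixed.
\end{enumerate}
Mondal and Genton present the second method as a cheaper approximation to the first. Their EM algorithm ignores the unit diagonal and rescales its output, and they pose an EM algorithm for a correlation matrix as an open problem. Both methods rely on local search, so their reliability depends on how many local maxima the likelihoods have.

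It has long been known that the normal fit is a stationary point of the skew-normal likelihood, that the information matrix is singular there, and that numerical maximization can be troublesome (Azzalini, 1985; Azzalini and Capitanio, 1999; Pewsey, 2000; Hallin and Ley, 2012). The asymptotic theory of this singularity concerns \emph{normal} data. In that case the skewness estimate has order $n^{-1/6}$ (Rotnitzky et al., 2000; Chiogna, 2005), and the likelihood ratio statistic is asymptotically equivalent to the largest squared skewness statistic of a projection (Amengual et al., 2022). For skewed data the true parameter is a regular point, and one might expect extra maxima to disappear as the sample grows. We are not aware of an earlier determination of the stationary points of the expected log-likelihood, or of the number of sample maxima.

In this article we show that the extra maxima do not disappear. Let the data be skew-normal with nonzero skewness. Theorem~\ref{thm:pop} states that the expected log-likelihood has no stationary points other than the true parameter and the normal fit, and that the latter is not a local maximum. Theorem~\ref{thm:count} gives, for fixed $p$ and within compact parameter sets, the limit law of the number of local maxima of the sample likelihood. For every $p\ge2$, a spurious maximum exists with limiting probability at least $1/2$, and the limiting number of them grows exponentially with $p$. They lie at distance of order $n^{-1/6}$ from the normal fit, and their log-likelihood falls short of the maximum by an amount of order $n$.

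Fitting the marginals first avoids these maxima. The univariate skew-normal likelihood has, in the limit, only one local maximum in such compact sets. Theorem~\ref{thm:corr} shows that the likelihood of the second step has one stationary point with high probability, provided the skewness is bounded, the first step is accurate and $n\ge Cp$. Under these conditions Proposition~\ref{prop:em} gives a globally convergent algorithm for the problem posed by Mondal and Genton.

Two other lines of work are related. The law in Theorem~\ref{thm:count} involves the spherical $3$-spin model, whose critical points were counted by Auffinger et al.\ (2013) and Subag (2017). Uninformative maxima nearly orthogonal to the signal also occur in the spiked tensor model (Ben Arous et al., 2019; Ros et al., 2019). The theorem of Mei et al.\ (2018) transferring a population landscape to the sample does not apply here, because it needs nondegenerate stationary points. For the estimation of a \emph{Gaussian} correlation matrix, Zwiernik et al.\ (2017) studied a region of concavity of the likelihood, and Am\'endola and Zwiernik (2021) exhibited data with several local maxima.

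Section 2 reduces the likelihood to a function of one projection of the data. Sections 3 and 4 treat the expected and the sample log-likelihood. Section 5 concerns the marginals-first method, and Section 6 lists what remains open.

\section{The Skew-Normal Likelihood}

\subsection{Parameterization and Notation}

We write $Y\sim\SN_p(\xi,\Psi,\eta)$ if $Y=\xi+\eta U+W$, where $U$ is standard half-normal, $W\sim\mathcal N_p(0,\Psi)$ is independent of $U$, and $\Psi$ is positive definite. Put
\[
\Omega=\Psi+\eta\eta^\top,\qquad \alpha^2=\eta^\top\Psi^{-1}\eta,\qquad
\rho=(1+\alpha^2)^{1/2}=(1-\eta^\top\Omega^{-1}\eta)^{-1/2},
\]
and $a=\Psi^{-1}\eta/\rho=\rho\,\Omega^{-1}\eta$. The density is
\[
f_\theta(y)=2\phi_p(y-\xi;\Omega)\,\Phi\{a^\top(y-\xi)\},\qquad \theta=(\xi,\Psi,\eta).
\]
The map $\theta\mapsto(\xi,\Omega,a)$ is a diffeomorphism onto the set of all triples with $\Omega$ positive definite. We may therefore use either parameterization.

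Let $\zeta=\phi/\Phi$. Then $\max(0,-x)<\zeta(x)\le1+|x|$ and
\begin{equation}\label{eq:zeta}
\zeta'=-\zeta\,(x+\zeta)\in(-1,0),\qquad \zeta''>0
\end{equation}
(Sampford, 1953). All derivatives of $\zeta$ grow at most polynomially. Set $c_3=\zeta''(0)/6>0$, so that $U$ has third cumulant $6c_3$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $\varepsilon$ denotes a standard normal variable independent of the others.

For a distribution $P$ with finite moments of all orders, mean $\mu$ and nonsingular covariance matrix $\Sigma$, let $\ell_P(\theta)=\E_P\log f_\theta(Y)$. We call $(\mu,\Sigma,0)$ the \emph{normal fit} to $P$. We shall take for $P$ either the true distribution $P_0=\SN_p(\theta_0)$, whose normal fit we denote by $\theta_N$, or the empirical distribution $P_n$ of a sample from $P_0$.

The likelihood is equivariant under affine maps. In Sections 3 and 4 we therefore assume the canonical form
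\begin{equation}\label{eq:canon}
Y=(Y_1,Y'),\qquad Y_1=\tilde\eta(U-\E U)+\tilde\sigma\varepsilon,\qquad \E Y_1^2=1,\qquad \tilde\eta\ge0,
\end{equation}
where $Y'\sim\mathcal N_{p-1}(0,I)$ is independent of $Y_1$. Let $\gamma_0=\E Y_1^3=6c_3\tilde\eta^3$. We write unit vectors as $u=(t,\sqrt{1-t^2}\,v)$ with $v\in\Sph^{p-2}$. Then $u^\top Y$ is univariate skew-normal, with the law of $tY_1+\sqrt{1-t^2}\,\varepsilon$.

\subsection{Reduction to One Projection}

Let $X=\Sigma^{-1/2}(Y-\mu)$. For $u\in\Sph^{p-1}$ and real $s,m$, define
\[
G_P(u,s,m)=-\tfrac12\log(1+m^2)+\E_P\log\big[2\Phi\{s(u^\top X+m)\}\big].
\]
The first step of the next proof is the profiling device of Azzalini and Capitanio (1999).

\begin{proposition}\label{prop:reduce}
The normal fit is the only stationary point of $\ell_P$ with $\eta=0$. The other stationary points correspond one-to-one to the stationary points of $G_P$ with $s>0$, through
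\[
a=s\Sigma^{-1/2}u,\qquad \xi=\mu-m\Sigma^{1/2}u,\qquad \Omega=\Sigma+(\mu-\xi)(\mu-\xi)^\top .
\]
This correspondence preserves local maxima and their nondegeneracy. Under this map, $G_P$ is the excess of $\ell_P$ over its value at the normal fit.
\end{proposition}

\begin{proof}
For fixed $(\xi,a)$, the displayed $\Omega$ is the only stationary point, and it is a nondegenerate global maximum. Put $\bar m=\Sigma^{-1/2}(\mu-\xi)$ and $\bar a=\Sigma^{1/2}a$. After maximizing over $\Omega$, the excess is
\[
-\tfrac12\log(1+|\bar m|^2)+\E_P\log[2\Phi\{\bar a^\top(X+\bar m)\}].
\]
At $\bar a=0$ its gradient vanishes exactly when $\bar m=0$. For $\bar a=su\neq0$, write $\bar m=mu+m_\perp$ with $m_\perp\perp u$. Only the first term involves $m_\perp$. Its only stationary point in $m_\perp$ is $0$, again a nondegenerate global maximum.
\end{proof}

\begin{proposition}\label{prop:profile}
For $|s|\le1/10$, the function $m\mapsto G_P(u,s,m)$ has second derivative at most $-1/2$ on $[-1/4,1/4]$, and its maximum on that interval is interior. The maximum value $g_P(u,s)$ is smooth, and
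\[
g_P(u,s)=c_3\gamma_P(u)s^3+O(s^4),\qquad \gamma_P(u)=\E_P(u^\top X)^3 .
\]
In particular, the normal fit is not a local maximum of $\ell_P$ unless $\gamma_P\equiv0$.
\end{proposition}

\begin{proof}
We have $\partial_mG_P=-m/(1+m^2)+s\,\E_P\zeta\{s(u^\top X+m)\}$. The first assertion follows from \eqref{eq:zeta} and the bound $\zeta(x)\le 1+|x|$, and smoothness follows from the implicit function theorem. Since $u^\top X$ has mean $0$, the maximizer is $m=\zeta(0)s+O(s^3)$. Insert it into $G_P$ and use
\[
\log\{2\Phi(x)\}=\zeta(0)x-\tfrac12\zeta(0)^2x^2+c_3x^3+O(x^4).
\]
Since $u^\top X$ has variance $1$, the terms of order $s^2$ cancel, and the expansion follows. For the last assertion, note that $\gamma_P$ is odd.
\end{proof}

\section{Stationary Points of the Expected Log-Likelihood}

\subsection{The Univariate Case}

The proof below counts sign changes in the manner of Karlin and Studden (1966). The comparison of third moments in Case 2 uses the interlacing-densities technique, as in Eskenazis et al.\ (2018).

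\begin{proposition}\label{prop:uni}
Let $p=1$ and let $P_0$ be skew-normal, possibly normal. If $\theta$ is a stationary point of $\ell_{P_0}$ with $\eta\ne0$, then $\theta=\theta_0$.
\end{proposition}

\begin{proof}
After an affine change of variable, $f_\theta$ is $f(z)=2\phi(z)\Phi(\alpha z)$ with $\alpha>0$. Write $\sigma^2=\Psi$ and $\omega^2=\sigma^2+\eta^2=1$. Let $f_0$ be the true density, with parameters $\xi_0,\sigma_0,\eta_0,\omega_0,a_0$ and expectation $\E_0$. The score equations are
\begin{equation}\label{eq:score}
\E_0z^2=1,\qquad \E_0\{z\zeta(\alpha z)\}=0,\qquad \E_0z=\alpha\,\E_0\zeta(\alpha z).
\end{equation}
They also hold when $f_0$ is replaced by $f$.

Let $D=(\log f_0)'-(\log f)'$, where $(\log f)'=-z+\alpha\zeta(\alpha z)$. Integration by parts gives
\[
\E_0(Dk)=-\E_0\{k'+k(\log f)'\}.
\]
For $k=1$, $k=z$ and $k=\zeta(\alpha z)$, the expression in braces equals, respectively,
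\[
-z+\alpha\zeta(\alpha z),\qquad 1-z^2+\alpha z\zeta(\alpha z),\qquad -(1+\alpha^2)z\zeta(\alpha z).
\]
By \eqref{eq:score}, $D$ is orthogonal in $L^2(f_0)$ to $1$, $z$ and $\zeta(\alpha z)$. Because $\zeta$ is strictly convex, any sign pattern with at most two changes is matched by a linear combination of these three functions. Hence
\begin{equation}\label{eq:three}
\text{either $f_0=f$, or $D$ has at least three sign changes.}
\end{equation}

\emph{Case 1: $\eta_0\le0$.} Here $D''=a_0^3\zeta''\{a_0(z-\xi_0)\}-\alpha^3\zeta''(\alpha z)<0$. Thus $D$ has at most two zeros, which contradicts \eqref{eq:three}.

\emph{Case 2: $\eta_0>0$ and $(\sigma_0-\sigma)(\omega_0-\omega)<0$.} We show again that $D$ has at most two zeros. This claim is symmetric in $f$ and $f_0$, so assume $\sigma_0>\sigma$ and $\omega_0<\omega$. Then $f$ and $f_0$ are the convolutions of $\mathcal N(0,\sigma^2)$ with densities $g$ and $g_0$, respectively. Here $g$ is half-normal with scale $\eta$, and $g_0$ is skew-normal with
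\[
(\log g_0)''\le-(\omega_0^2-\sigma^2)^{-1}<-\eta^{-2}.
\]
Fix $z$. Let $q$ and $q_0$ be the densities proportional to $g(y)\phi\{(z-y)/\sigma\}$ and $g_0(y)\phi\{(z-y)/\sigma\}$, each translated to have mean zero. The derivatives of a cumulant generating function are cumulants, so
\[
D'(z)=\sigma^{-4}\int y^2(q_0-q)\,dy,\qquad D''(z)=\sigma^{-6}\int y^3(q_0-q)\,dy .
\]
The support of $q$ is a half-line $[y_0,\infty)$, on which $\log(q_0/q)$ is strictly concave. To the left of $y_0$ we have $q_0>0=q$. The signs of $q_0-q$ therefore form a subsequence of $+,-,+,-$.

Suppose $D'(z)=0$. Then $q_0-q$ is orthogonal to all quadratics, so it has all three sign changes, at points $y_0<y_1<y_2$. Integrating it against $(y-y_0)(y-y_1)(y-y_2)$ gives $D''(z)<0$. So $D'$ has at most one zero and $D$ has at most two, which contradicts \eqref{eq:three}.

\emph{Case 3: $\eta_0>0$ and $(\sigma_0-\sigma)(\omega_0-\omega)\ge0$.} For general $0<\sigma<\omega$, let $X_{\sigma,\omega}=\sigma\varepsilon+\eta(U-\E U)$ with $\eta=(\omega^2-\sigma^2)^{1/2}$. Let $k$ be smooth and convex with bounded first and second derivatives. We claim that $\E k(X_{\sigma,\omega})$ is nondecreasing in each of $\sigma$ and $\omega$.

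For nondecreasing $\psi$, integration by parts gives $\E\{U\psi(U)\}=\E\psi'(U)+\psi(0)\E U$. It follows that $0\le\E\{(U-\E U)\psi(U)\}\le\E\psi'(U)$. Conditioning on $\varepsilon$, we obtain
\[
0\le \Delta:=\E\{(U-\E U)k'(X_{\sigma,\omega})\}\le\eta\,\E k''(X_{\sigma,\omega}).
\]
The claim follows, since $\partial_\omega\E k=\omega\Delta/\eta$ and $\partial_\sigma\E k=\sigma\E k''-\sigma\Delta/\eta$. Moreover, the variance $(2/\pi)\sigma^2+(1-2/\pi)\omega^2$ is strictly increasing in both arguments.

Let $\mu$ and $\mu_0$ be the means of $f$ and $f_0$. By \eqref{eq:score}, both are positive and both second moments equal $1$. Suppose that $\sigma_0\ge\sigma$ and $\omega_0\ge\omega$, with at least one strict inequality. Then $f_0$ has the larger variance, so $\mu_0<\mu$. But $\zeta$ is convex and strictly decreasing, whence
\[
\mu_0=\alpha\E\zeta\{\alpha(X_{\sigma_0,\omega_0}+\mu_0)\}
\ge\alpha\E\zeta\{\alpha(X_{\sigma,\omega}+\mu_0)\}
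>\alpha\E\zeta\{\alpha(X_{\sigma,\omega}+\mu)\}=\mu .
\]
This is a contradiction. The case $\sigma_0\le\sigma$, $\omega_0\le\omega$ is excluded in the same way with all inequalities reversed. Thus $(\sigma_0,\omega_0)=(\sigma,\omega)$. The variances and hence the means agree, so $f_0=f$.
\end{proof}

\subsection{The Multivariate Case}

\begin{theorem}\label{thm:pop}
For every $p\ge1$ and every $\theta_0$, the stationary points of $\ell_{P_0}$ are exactly $\theta_0$ and $\theta_N$. They coincide if $\eta_0=0$. If $\eta_0\ne0$, then $\theta_N$ is not a local maximum.
\end{theorem}

\begin{proof}
Use the form \eqref{eq:canon}, and let $(u,s,m)$ be a stationary point of $G_{P_0}$ with $s>0$. Put $Z=u^\top Y$. By Proposition~\ref{prop:reduce} with $p=1$, stationarity in $(s,m)$ yields a stationary point of the univariate expected log-likelihood for $Z$. By Proposition~\ref{prop:uni}, this point is the true parameter of $Z$. Hence $\tilde\eta>0$ and $t>0$, and the derivative $\lambda$ of the log-density of $Z$ is an affine function plus $s\zeta\{s(z+m)\}$.

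Stationarity in $u$ says that $\zeta\{s(Z+m)\}$ is uncorrelated with $w^\top Y$ for every $w\perp u$. The same is true of $Z$, and therefore of $\lambda(Z)$.

Suppose $t<1$. The variable $v^\top Y'-\sqrt{1-t^2}\,Z$ has the form $w^\top Y$ with $w\perp u$, so
\[
\E\{\lambda(Z)\,v^\top Y'\}=\sqrt{1-t^2}\,\E\{\lambda(Z)Z\}=-\sqrt{1-t^2}.
\]
By Gaussian integration by parts, the left side also equals
\[
\sqrt{1-t^2}\,\E\lambda'(Z)=-\sqrt{1-t^2}\,\E\lambda(Z)^2 .
\]
Thus $\E\lambda(Z)^2=1$ and $\E\{\lambda(Z)+Z\}^2=0$. This makes $Z$ normal, a contradiction. So $t=1$, which determines $(u,s,m)$.

There is thus at most one stationary point with $\eta\neq0$, and none if $\eta_0=0$. Since $\theta_0$ is stationary, Proposition~\ref{prop:reduce} gives the list. The last assertion follows from Proposition~\ref{prop:profile}, because $\gamma_{P_0}(u)=\gamma_0t^3$.
\end{proof}

\section{Local Maxima of the Sample Log-Likelihood}

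\subsection{Expansion Near the Normal Fit}

Write $g=g_{P_0}$ and $g_n=g_{P_n}$, and let $\Gamma_n(u)=\sqrt n\,\{\gamma_{P_n}(u)-\gamma_0t^3\}$. The function $\Gamma_n$ is a cubic form in $u$.

\begin{proposition}\label{prop:expand}
Assume \eqref{eq:canon} and $|s|\le1/10$.
\begin{enumerate}
\item[(a)] For $|t|\le1/2$ we have $g(u,s)=s^3t^3b(t,s)-s^6B(s)$, where $b$ and $B$ are smooth, $b(0,0)=c_3\gamma_0$ and $B(0)=3c_3^2$. If $\eta_0=0$, then $g(u,s)=-s^6B(s)$ for all $u$.
\item[(b)] We have $g_n=g+n^{-1/2}s^3V_n(u,s)$, where $\|V_n\|_{C^3}=O_P(1)$ and $V_n(u,0)=c_3\Gamma_n(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $g$ depends on $u$ only through $t$, so write it as $g(t,s)$. Replacing $Y_1$ in $tY_1+\sqrt{1-t^2}\,\varepsilon$ by a standard normal variable preserves its first two moments. By Taylor's formula, this changes $G_{P_0}$ by $O(t^3)$, uniformly in $|m|\le1/4$. Hence $g(t,s)-g(0,s)=O(t^3)$. By Proposition~\ref{prop:profile}, the same difference is $c_3\gamma_0t^3s^3+O(s^4)$. Being smooth, it equals $s^3t^3b(t,s)$ with $b$ smooth and $b(0,0)=c_3\gamma_0$.

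The function $\beta(s)=-g(0,s)$ does not depend on $\theta_0$, so we may compute it with $\tilde\eta>0$. For small $t>0$, the true parameter of $u^\top Y$ has $s=s(t)=\tilde\eta t+O(t^3)$ and $m=O(t)$. It maximizes $G_{P_0}(u,\cdot,\cdot)$, so $\partial_sg(t,s(t))=0$. This reads
\[
\beta'(s)=3c_3\gamma_0s^2t^3\{1+o(1)\}=18c_3^2s^5\{1+o(1)\}\qquad\text{at } s=s(t)\downarrow0 .
\]
Since $\beta$ is smooth and $\beta(0)=0$, we get $\beta(s)=s^6B(s)$ with $B(0)=3c_3^2$.

(b) Consider the average of $\log\Phi(w^\top Y_i+w_0)$ over the sample, as a function of $(w,w_0)$ in a bounded set. Its deviation from its expectation has squared Sobolev norm of mean $O(1/n)$, for every order of derivatives. By Sobolev embedding, this deviation is $O_P(n^{-1/2})$ in every $C^j$ norm. The sample mean and covariance matrix also have errors $O_P(n^{-1/2})$. Therefore $G_{P_n}-G_{P_0}=O_P(n^{-1/2})$ in every $C^j$ norm.

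Since $\partial_m^2G\le-1/2$, the implicit function theorem transfers this bound to $g_n-g$. By Proposition~\ref{prop:profile}, $g_n-g=n^{-1/2}c_3\Gamma_n(u)s^3+O(s^4)$. Taylor's formula with integral remainder now gives the claim.
\end{proof}

\subsection{The Limit Law of the Number of Maxima}

\begin{definition}
For $d\ge1$, let $H$ and $J$ be independent centered Gaussian forms on $\Sph^{d-1}$, cubic and quadratic respectively, with
\[
\E\{H(v)H(v')\}=(v^\top v')^3,\qquad \E\{J(v)J(v')\}=(v^\top v')^2 .
\]
Let $\mathcal M_d$ be the set of local maxima of $H$ on $\Sph^{d-1}$ at which $H>0$. For $d=1$ it consists of one point. Put $N_1=0$ and
\[
N_p=\#\{v\in\mathcal M_{p-1}:J(v)<0\},\qquad p\ge2 .
\]
\end{definition}

Almost surely, the critical points of $H$ are finite in number and nondegenerate, and $H$ vanishes at none of them (Adler and Taylor, 2007, Chapter 11). By independence, $J$ vanishes at none of them either.

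\begin{theorem}\label{thm:count}
Fix $p$ and $\theta_0$, and let $\mathcal K$ be a compact parameter set whose interior contains $\theta_0$ and $\theta_N$. Let $K_n$ be the number of local maxima of the skew-normal likelihood that lie in $\mathcal K$, for a random sample of size $n$ from $\SN_p(\theta_0)$. With probability tending to one, all of them are nondegenerate.
\begin{enumerate}
\item[(i)] If $\eta_0\ne0$, then $K_n\to1+N_p$ in distribution. One of the maxima is consistent for $\theta_0$. The others converge to $\theta_N$, have $|\eta|$ of exact order $n^{-1/6}$, and have log-likelihood within $O_P(1)$ of that of the sample normal fit.
\item[(ii)] If $\eta_0=0$, then $K_n\to\#\mathcal M_p$ in distribution, and all the maxima converge to $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first take $\eta_0\ne0$.

\emph{Step 1: localization.} The function $\ell_{P_n}$ converges to $\ell_{P_0}$ in $C^2(\mathcal K)$. By Theorem~\ref{thm:pop}, with probability tending to one all its stationary points in $\mathcal K$ lie in any prescribed neighborhoods of $\theta_0$ and $\theta_N$.

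The information matrix at $\theta_0$ is nonsingular. Indeed, a linear combination of the scores is the same combination of the normal scores for $(\xi,\Omega)$ plus $\zeta\{a^\top(y-\xi)\}$ times an affine function. Since $\zeta$ is not rational, it vanishes only if both parts do, and then all its coefficients vanish. So there is exactly one stationary point near $\theta_0$, a nondegenerate maximum.

By Proposition~\ref{prop:profile}, the sample normal fit is not a local maximum with probability tending to one. By Propositions \ref{prop:reduce} and \ref{prop:profile}, it remains to count the local maxima of $g_n$ with $0<s\le s_0$, where we may take $s_0$ as small as we like. Uniformly on the sphere,
\[
\partial_sg_n=s^2\{3c_3\gamma_0t^3+O(s)+O_P(n^{-1/2})\}.
\]
Given $t_0>0$, a small enough $s_0$ therefore excludes stationary points with $|t|\ge t_0$. This settles the case $p=1$. From now on let $p\ge2$ and $|t|<t_0$.

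\emph{Step 2: the random cubic form.} By the delta method, $\Gamma_n$ converges in distribution to a Gaussian cubic form $\Gamma$. The sample is standardized by its own mean and covariance matrix. To first order, the centering subtracts $3u^\top\bar Y$ from the third moment, and the scaling adds a multiple of $\gamma_0t^2$. The latter affects neither the value nor the $t$-derivative at $t=0$. Hence, up to $o_P(1)$,
\[
\Gamma_n\big|_{t=0}=\frac1{\sqrt n}\sum_{i=1}^n\{(v^\top Y_i')^3-3v^\top Y_i'\},\qquad
\partial_t\Gamma_n\big|_{t=0}=\frac3{\sqrt n}\sum_{i=1}^nY_{i1}\{(v^\top Y_i')^2-1\}.
\]
These two processes are uncorrelated, with covariances $6(v^\top v')^3$ and $18(v^\top v')^2$. Thus $\Gamma|_{t=0}=\sqrt6\,H$ and $\partial_t\Gamma|_{t=0}=3\sqrt2\,J$, with $d=p-1$.

By tightness and the extended continuous mapping theorem, it suffices to treat a deterministic sequence in which $V_n$ is bounded in $C^3$ and $\Gamma_n\to\Gamma$, with $H$ and $J$ having the almost sure properties listed before the theorem.

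\emph{Step 3: the stationary points.} By Proposition~\ref{prop:expand}, the stationarity equations for $s>0$ are
\begin{align}
\nabla_vV_n&=0,\label{eq:v}\\
t^2(3b+t\,\partial_tb)+n^{-1/2}\partial_tV_n&=0,\label{eq:t}\\
t^3(3b+s\,\partial_sb)+n^{-1/2}(3V_n+s\,\partial_sV_n)&=s^3(6B+sB').\label{eq:s}
\end{align}
Take $t_0$ and $s_0$ so small that $3b+t\,\partial_tb$ and $6B+sB'$ are bounded below by a positive constant. Then \eqref{eq:t} forces $t=O(n^{-1/4})$, and \eqref{eq:s} then forces $s^3=O(n^{-1/2})$.

Put $t=n^{-1/4}\tau$ and $s^3=n^{-1/2}r$, and multiply \eqref{eq:t} and \eqref{eq:s} by $\sqrt n$. Up to nonzero constant factors, the system converges to
\begin{equation}\label{eq:limit}
\nabla H(v)=0,\qquad \gamma_0\tau^2+\sqrt2\,J(v)=0,\qquad H(v)=\sqrt6\,c_3r .
\end{equation}
The convergence is uniform on bounded subsets of $\{r\ge0\}$, and holds in $C^1$ on compact subsets of $\{r>0\}$. Every solution of \eqref{eq:limit} has $r\ne0$ and $\tau\neq0$. Its Jacobian is block triangular with nonsingular diagonal blocks.

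For large $n$, the stationary points therefore correspond one-to-one to the solutions of \eqref{eq:limit} with $r>0$, and converge to them. There are two solutions, with opposite signs of $\tau$, for each critical point $v$ of $H$ such that $H(v)>0$ and $J(v)<0$.

\emph{Step 4: the Hessian.} In the new variables,
\[
ng_n=r\,(V_n+n^{-1/4}\tau^3b)-r^2B .
\]
At a stationary point, the $(v,r)$ block of the Hessian converges to the nonsingular matrix
\[
\mathrm{diag}\{\sqrt6\,c_3r\,\nabla^2H(v),\,-6c_3^2\}.
\]
The mixed derivatives involving $\tau$ are $O(n^{-1/4})$, and
\[
\partial_\tau^2(ng_n)=n^{-1/4}\{6c_3\gamma_0r\tau+o(1)\}.
\]
The Schur complement of the $(v,r)$ block differs from this entry by $O(n^{-1/2})$, so it has the sign of $\tau$. The Hessian is thus nonsingular, and it is negative definite exactly when $v$ is a local maximum of $H$ and $\tau<0$.

There are therefore $N_p$ local maxima. At each of them $s=n^{-1/6}r^{1/3}$ and $ng_n\to H(v)^2/2$. This proves (i).

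If $\eta_0=0$, then $ng_n=rV_n-r^2B$ on the whole sphere $\Sph^{p-1}$, and $\Gamma=\sqrt6\,H$ with $d=p$. The sample normal fit is again not a local maximum, because $\Gamma\not\equiv0$. Steps 3 and 4 apply with $u$ in place of $v$ and without the variable $\tau$. This proves (ii).
\end{proof}

In case (i), the consistent maximum exceeds the log-likelihood of the normal fit by $n\{\ell_{P_0}(\theta_0)-\ell_{P_0}(\theta_N)+o_P(1)\}$. The other maxima thus fall short by an amount of order $n$. A likelihood ratio statistic for normality evaluated at one of them stays bounded, however skewed the data are.

\subsection{Growth with the Dimension}

\begin{proposition}\label{prop:growth}
For all $p\ge2$ we have $\Prob(N_p\ge1)\ge1/2$. The variable $N_2$ is Bernoulli$(1/2)$, and $\E N_3=(\sqrt7+\sqrt3)/4$. As $p\to\infty$,
\[
p^{-1}\log\E N_p\to\tfrac12\log2-\tfrac13>0,
\]
and there is a constant $c>0$ such that $\Prob(N_p\ge e^{cp})\to1$.
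\end{proposition}

\begin{proof}
Given $H$, each event $J(v)<0$ has probability $1/2$. The set $\mathcal M_d$ is nonempty, and it is a singleton for $d=1$. This gives the first two claims, and also $\E N_p=\E\#\mathcal M_{p-1}/2$.

On the circle, $H'$ and $H''$ have variances $3$ and $21$, $\E(HH'')=-3$, and $H'$ is independent of $(H,H'')$. Rice's formula gives
\[
\E\#\mathcal M_2=2\pi(6\pi)^{-1/2}\,\E\{(-H'')_+1_{H>0}\}=(\sqrt7+\sqrt3)/2 .
\]

For large $d$ we use known results on the spherical $3$-spin model. Let $\mathcal C$ be the set of critical points of $H$ with $H>\lambda\sqrt d$.
\begin{itemize}
\item Auffinger et al.\ (2013, Section 2) prove that $d^{-1}\log\E\#\mathcal M_d\to\frac12\log2-\frac13$. They also give constants $E_0>E_1>\sqrt{8/3}$ such that, for $\lambda\in(E_1,E_0)$, the mean $\E\#\mathcal C$ grows exponentially in $d$ and $\Prob(\mathcal C\subset\mathcal M_d)\to1$.
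\item For such $\lambda$, Subag (2017) proves that $\#\mathcal C/\E\#\mathcal C\to1$ in probability. He also proves that, for each $\epsilon>0$, the expected number of pairs $v,v'\in\mathcal C$ with $|v^\top v'|>\epsilon$ is $o\{(\E\#\mathcal C)^2\}$.
\end{itemize}
The first result gives the limit for $\E N_p$. Given $H$, the indicators of $J(v)<0$ and $J(v')<0$ have covariance
\[
(2\pi)^{-1}\arcsin\{(v^\top v')^2\}\le(v^\top v')^2/4 .
\]
By the second result and Chebyshev's inequality, the proportion of $\mathcal C$ on which $J<0$ tends to $1/2$ in probability. The last claim follows.
\end{proof}

\section{Estimation with the Marginals First}

A skew-normal-Tukey-$h$ vector has coordinates $Y_j=\xi_j+\omega_{jj}\tau_{h_j}(Z_j)$, where $\tau_h(x)=xe^{hx^2/2}$ and $h_j\ge0$. The latent vector is $Z\sim\SN_p(0,\Psi_0,\eta_0)$, with $\Psi_0$ in the set $\mathcal R_p$ of positive definite correlation matrices.

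The first step of Mondal and Genton (2024) produces an estimate $\eta$ of $\eta_0$ and reconstructions $z_1,\dots,z_n$ of the latent vectors. The second step should minimize over $\Psi\in\mathcal R_p$ the function
\begin{equation}\label{eq:L}
L(\Psi)=\log\det\Omega+\tr(S\Omega^{-1})+R_n(a),\qquad R_n(a)=-\frac2n\sum_{i=1}^n\log\Phi(a^\top z_i).
\end{equation}
Here $S=n^{-1}\sum_iz_iz_i^\top$, and $\Omega$ and $a$ depend on $\Psi$ as in Section 2.1, with $\eta$ fixed. Up to a constant, $L$ is $-2/n$ times the log-likelihood.

\subsection{Uniqueness of the Stationary Point}

We first show that, in expectation, the last term of \eqref{eq:L} does not decrease along any ray leaving the true matrix.

\begin{proposition}\label{prop:ray}
Let $Z\sim\SN_p(0,\Psi_c,\eta)$ with $\eta\ne0$, and put $R(a)=-2\E\log\Phi(a^\top Z)$. For positive definite $\Psi$, let $a=a(\Psi)$ and let $\dot a$ be its derivative in the direction $\Psi-\Psi_c$. With $x=a^\top Z$ and $\nu=a^\top\Psi_ca/a^\top\Psi a$,
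\[
\nabla R(a)^\top\dot a\ \ge\ (1-\nu)\,\E\{x\zeta(x)\}\ \ge\ 0 .
\]
\end{proposition}

\begin{proof}
Differentiating $a=\Psi^{-1}\eta/\rho$ gives
\[
\dot a=(\nu-1)\Big(1-\frac{\alpha^2}{2\rho^2}\Big)a+w,\qquad w=\Psi^{-1}(\Psi_c-\nu\Psi)a .
\]
Since $\eta=\rho\Psi a$, we have $\eta^\top w=0$ and $w^\top\Psi_ca=w^\top\Psi w$. In the representation $Z=\eta U+W$, we thus have $w^\top Z=w^\top W$. Using $\nabla R(a)=-2\E\{\zeta(x)Z\}$ and Gaussian integration by parts,
\[
\nabla R(a)^\top\dot a=(2-\alpha^2/\rho^2)(1-\nu)\,\E\{x\zeta(x)\}-2\,w^\top\Psi w\;\E\zeta'(x).
\]
The last term is nonnegative, and $2-\alpha^2/\rho^2\ge1$. It remains to find the sign of $\E\{x\zeta(x)\}$.

The variable $x$ has the law of $(\alpha/\rho)(\alpha U+\sqrt\nu\,\varepsilon)$. Its density is $2\varphi(x)\Phi(\kappa x)$, where $\varphi$ is a centered normal density and $\kappa^2=(1+\alpha^2)/\{\nu(\nu+\alpha^2)\}$, $\kappa>0$. Since $x\phi(x)\varphi(x)$ is odd,
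\[
\E\{x\zeta(x)\}=2\int\frac{x\{\Phi(\kappa x)-\Phi(x)\}}{\Phi(x)}\,\phi(x)\varphi(x)\,dx .
\]
This has the sign of $\kappa-1$, which is the sign of $1-\nu$.
\end{proof}

\begin{theorem}\label{thm:corr}
For each $\alpha_*<\infty$ there are $\delta_0>0$ and $C_0$ such that, for every $\delta\in(0,\delta_0]$, the following holds with a constant $C_1=C_1(\alpha_*,\delta)$. Let $Z_1,\dots,Z_n$ be a random sample from $\SN_p(0,\Psi_0,\eta_0)$, where
\[
\Psi_0\in\mathcal R_p,\qquad \eta_0^\top\Psi_0^{-1}\eta_0\le\alpha_*^2,\qquad n\ge C_1p .
\]
Put $\Omega_0=\Psi_0+\eta_0\eta_0^\top$. With probability at least $1-e^{-n/C_1}$, simultaneously for all $\eta$ and $z_1,\dots,z_n$ satisfying
\begin{equation}\label{eq:close}
|\Omega_0^{-1/2}(\eta-\eta_0)|\le\delta,\qquad \frac1n\sum_{i=1}^n|\Omega_0^{-1/2}(z_i-Z_i)|^2\le\delta^2,
\end{equation}
the matrix $S$ is positive definite, and $L$ has compact sublevel sets and exactly one stationary point $\widehat\Psi$ in $\mathcal R_p$. This point is the global minimizer, and $\|\Omega_0^{-1/2}(\widehat\Psi-\Psi_0)\Omega_0^{-1/2}\|\le C_0\delta$.
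\end{theorem}

\begin{proof}
The constants $c,C>0$ depend only on $\alpha_*$. Change variables linearly so that $\Omega_0=I$. Then $|\eta_0|^2\le1-c$, so $\Psi_0\succeq cI$. The set $\mathcal R_p$ becomes the positive definite part of an affine space $\Psi_0+\mathcal V$ of codimension $p$. Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$.

\emph{Step 1: three deviation bounds.} Even functions of $Z_i$ have the same law as under $\mathcal N_p(0,I)$. Hence $S_0=n^{-1}\sum_iZ_iZ_i^\top$ is a normalized Wishart matrix. Bernstein's inequality, with nets of the unit spheres of $\R^p$ and of the $p$-dimensional space $\mathcal V^\perp$, gives
\[
\|S_0-I\|\le\delta,\qquad \|Q(S_0-I)\|_F\le\delta
\]
outside an event of probability $e^{Cp-c\delta^2n}$.

Next let $\psi(\lambda,y)=\lambda\zeta(y/\lambda)$ for $0<\lambda\le1$. This function is Lipschitz, because $\zeta'$ and $\zeta(x)-x\zeta'(x)$ are bounded. Consider the variables $\psi(\lambda,w^\top Z_i)\,u^\top Z_i$ with $|w|,|u|\le1$. They are uniformly subexponential. When $\|S_0\|\le2$, both their sample mean and their expectation are Lipschitz in $(\lambda,w,u)$ with an absolute constant. Apply Bernstein's inequality on a $\delta$-net, and take $(\lambda,w)=(1,a)/(1+|a|)$. This gives
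\begin{equation}\label{eq:grad}
\Big|\frac1n\sum_{i=1}^n\zeta(a^\top Z_i)Z_i-\E\{\zeta(a^\top Z)Z\}\Big|\le C\delta(1+|a|)\quad\text{for all }a\in\R^p
\end{equation}
outside a further event of probability $(C/\delta)^{2p+1}e^{-c\delta^2n}$. For large $C_1$, the two exceptional probabilities add up to at most $e^{-n/C_1}$. The rest of the proof is deterministic.

\emph{Step 2: recentering.} By \eqref{eq:close}, $\|S-S_0\|_F\le C\delta$. Let $\Psi_c$ be the orthogonal projection of $S-\eta\eta^\top$ onto $\Psi_0+\mathcal V$. Then
\[
\|S-\eta\eta^\top-\Psi_c\|_F\le C\delta,\qquad \|\Psi_c-\Psi_0\|\le C\delta .
\]
Couple $\SN_p(0,\Psi_0,\eta_0)$ and $\SN_p(0,\Psi_c,\eta)$ by using the same $U$ and the same standard normal vector. Every unit projection of their difference has $L^2$ norm at most $C\delta$. Since $\zeta$ is Lipschitz, the Cauchy--Schwarz inequality shows that \eqref{eq:grad} persists with $z_i$ in place of $Z_i$ and with $Z\sim\SN_p(0,\Psi_c,\eta)$.

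Change variables once more so that $\Psi_c+\eta\eta^\top=I$. With $R$ as in Proposition~\ref{prop:ray}, we now have
\begin{equation}\label{eq:cond}
\Psi_c\succeq cI,\qquad \|S-I\|_F\le C\delta,\qquad |\nabla R_n(a)-\nabla R(a)|\le C\delta(1+|a|).
\end{equation}

\emph{Step 3: all stationary points are near $\Psi_c$.} Let $\Psi$ be any point of the model, and put $T=I-\Omega^{-1}$. The derivative of $L$ at $\Psi$ in the direction $\Psi-\Psi_c=\Omega-I\in\mathcal V$ is
\[
\dot L=\|T\|_F^2-\tr\{(S-I)(T-T^2)\}+\nabla R_n(a)^\top\dot a .
\]
The middle term has absolute value at most $C\delta(\|T\|_F+\|T\|_F^2)$. If $\eta=0$ the last term vanishes, so let $\eta\neq0$. Differentiating $a=\rho\,\Omega^{-1}\eta$ gives
\begin{equation}\label{eq:adot}
\dot a=-Ta-\tfrac12\rho\,(\eta^\top Ta)\,a,\qquad \rho\,\eta^\top Ta=\alpha^2-|a|^2 .
\end{equation}
Also $\rho^2-1=\alpha^2=\rho\,a^\top\eta\le\rho|a|$, whence $\rho\le1+|a|$.

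Since $a^\top\Psi a=\alpha^2/\rho^2<1$, we have $\nu\ge c|a|^2$. The function $x\zeta(x)$ is bounded above, and is at most $-x^2$ for $x<0$. Moreover, $\Psi_c\succeq cI$ implies $\Prob(a^\top Z\le-c|a|)\ge c$. So there is $a_*\geq1$, depending only on $\alpha_*$, such that
\begin{equation}\label{eq:large}
-\E\{x\zeta(x)\}\ge c|a|^2\quad\text{and}\quad \nabla R(a)^\top\dot a\ge c|a|^4\qquad\text{when }|a|\ge a_* ,
\end{equation}
the second bound coming from Proposition~\ref{prop:ray}.

If $|a|\ge a_*$, then \eqref{eq:adot} gives $|\dot a|\le\|T\||a|+C|a|^3$. By \eqref{eq:cond} and \eqref{eq:large}, for small $\delta_0$,
\[
\nabla R_n(a)^\top\dot a\ge c|a|^4-C\delta(\|T\|^2+|a|^4)\ge-C\delta\|T\|^2 .
\]
If $|a|\le a_*$, then \eqref{eq:adot} gives $|\dot a|\le C\|T\|$. Proposition~\ref{prop:ray} and \eqref{eq:cond} then give $\nabla R_n(a)^\top\dot a\ge-C\delta\|T\|$. In both cases
\[
\dot L\ge\tfrac12\|T\|_F^2-C\delta\|T\|_F .
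\]
Every stationary point therefore lies in the convex set $\mathcal B=\{\|\Psi-\Psi_c\|_F\le C\delta\}$, after enlarging $C$.

\emph{Step 4: uniqueness and existence.} On $\mathcal B$, the second derivative of the first two terms of $L$ in a direction $A$ is
\[
2\tr(S\Omega^{-1}A\Omega^{-1}A\Omega^{-1})-\tr(\Omega^{-1}A\Omega^{-1}A)\ge\tfrac12\|A\|_F^2 .
\]
On $\mathcal B$ the first two derivatives of $a(\Psi)$ are bounded by $C$. The gradient $\nabla R$ is $2$-Lipschitz and vanishes at $a(\Psi_c)$, so \eqref{eq:cond} gives $|\nabla R_n(a)|\le C\delta$ there. As $R_n$ is convex in $a$, the second derivative of $R_n\{a(\Psi)\}$ is at least $-C\delta\|A\|_F^2$. Thus $L$ is strictly convex on $\mathcal B$ and has at most one stationary point.

Finally, let $\Psi$ approach a singular point of the closure of the bounded set $\mathcal R_p$. If the limiting $\Omega$ is singular, then $L\to\infty$, because $S$ is positive definite and $R_n\ge0$. Otherwise $\rho\to\infty$, so $|a|\to\infty$. By \eqref{eq:cond} and the first bound in \eqref{eq:large}, $a^\top\nabla R_n(a)\ge c|a|^2$ for $|a|\ge a_*$, so again $L\to\infty$. The sublevel sets are therefore compact, and a minimizer exists. It lies in $\mathcal B$, which gives the bound on $\widehat\Psi-\Psi_0$.
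\end{proof}

\subsection{An EM Algorithm for a Correlation Matrix}

Given $\Psi_k\in\mathcal R_p$, the E-step computes
\[
S_k=\frac1n\sum_{i=1}^n\E_{\Psi_k}\{(z_i-U_i\eta)(z_i-U_i\eta)^\top\mid z_i\}.
\]
This is the closed-form unconstrained update of Mondal and Genton (2024, Section 4.2). The exact constrained M-step would minimize $\log\det\Psi+\tr(S_k\Psi^{-1})$ over $\mathcal R_p$, which is not a convex problem. We replace the log-determinant by its tangent, a standard device for structured covariance matrices (see Sun et al., 2016), and set
\begin{equation}\label{eq:em}
\Psi_{k+1}=\operatorname*{argmin}_{\Psi\in\mathcal R_p}\ \{\tr(\Psi_k^{-1}\Psi)+\tr(S_k\Psi^{-1})\}.
\end{equation}

\begin{proposition}\label{prop:em}
Under the assumptions and on the event of Theorem~\ref{thm:corr}, the program \eqref{eq:em} is strictly convex, the likelihood is nondecreasing along the iterations, and $\Psi_k\to\widehat\Psi$ from every starting value in $\mathcal R_p$.
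\end{proposition}

\begin{proof}
If $w\ne0$ and $w^\top\eta=0$, then $w^\top S_kw=w^\top Sw>0$. If $w^\top\eta\ne0$, then $w^\top S_kw>0$ because $U_i$ has positive conditional variance. So $S_k$ is positive definite. The objective in \eqref{eq:em} is then strictly convex and tends to infinity at singular matrices. Its minimizer is unique and continuous in $\Psi_k$.

By the EM inequality and the concavity of $\log\det$, this objective plus a constant is an upper bound for $L$, with equality at $\Psi_k$. The two functions therefore have the same gradient at $\Psi_k$. Hence $L(\Psi_{k+1})<L(\Psi_k)$ unless $\Psi_k$ is stationary, in which case $\Psi_{k+1}=\Psi_k$.

We conclude as in Wu (1983). The iterates remain in a compact sublevel set. By continuity, one iteration from any limit point leaves $L$ unchanged. Every limit point is therefore stationary and equals $\widehat\Psi$.
\end{proof}

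\subsection{The Two-Step Procedure}

\begin{corollary}
Fix $p$, and consider a random sample from a skew-normal-Tukey-$h$ distribution.
\begin{enumerate}
\item[(a)] Suppose the first-step estimates of $(\xi_j,\omega_{jj},\eta_j,h_j)$, $j=1,\dots,p$, are consistent. With probability tending to one, the second-step likelihood has one stationary point in $\mathcal R_p$, and \eqref{eq:em} converges to it from every starting value. This point is consistent for $\Psi_0$.
\item[(b)] Suppose it is known that $h=0$. For each marginal, fix a compact parameter set as in Theorem~\ref{thm:count}. With probability tending to one, each marginal likelihood has exactly one local maximum in its set. These maxima are consistent, so (a) applies.
\end{enumerate}
\end{corollary}

\begin{proof}
The reconstruction $\tau_{h_j}^{-1}\{(Y_j-\xi_j)/\omega_{jj}\}$ is continuous in the parameters. Near their true values it is bounded by a constant times $1+|Z_j|$. By the uniform law of large numbers, \eqref{eq:close} holds for every fixed $\delta$ with probability tending to one. Theorem~\ref{thm:corr} and Proposition~\ref{prop:em} now give (a). Part (b) is Theorem~\ref{thm:count} with $p=1$, since $N_1=0$ and $\#\mathcal M_1=1$.
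\end{proof}

\section{Discussion}

The singularity of the skew-normal model at normality affects the likelihood even when the data are strongly skewed. In dimension $p\ge2$, a skew-normal vector always has exactly normal projections, and sampling noise in those directions creates local maxima at arbitrarily large sample sizes. The marginals-first method of Mondal and Genton never searches over directions. For skew-normal data in fixed dimension, neither of its steps has spurious maxima in large samples, the first step being restricted to compact sets. This supports their advice to start the joint maximization from the two-step estimate.

The results have the following limits. The count in Theorem~\ref{thm:count} is exact only within compact sets. There may be further maxima with diverging skewness, which would only add to the total. The exponential growth in Proposition~\ref{prop:growth} concerns the limit $n\to\infty$ followed by $p\to\infty$, and its rate, about $0.013$, is small. We have not estimated the basins of attraction of the spurious maxima. The constants in Theorem~\ref{thm:corr} are free of the dimension and of the condition number of $\Psi_0$, but depend on the bound for $\eta_0^\top\Psi_0^{-1}\eta_0$. Finally, Theorems \ref{thm:pop} and \ref{thm:count} concern the skew-normal model. The stationary points of the marginal and joint likelihoods when the tail parameters $h_j$ are also estimated remain to be determined.

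\section*{References}
{\footnotesize
\begin{description}\setlength{\itemsep}{0pt}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Am\'endola, C. and Zwiernik, P. (2021). Likelihood geometry of correlation models. \emph{Le Matematiche} 76, 559--583.
\item Amengual, D., Bei, X. and Sentana, E. (2022). Normal but skewed? \emph{Journal of Applied Econometrics} 37, 1295--1313.
\item Auffinger, A., Ben Arous, G. and \v Cern\'y, J. (2013). Random matrices and complexity of spin glasses. \emph{Communications on Pure and Applied Mathematics} 66, 165--201.
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics} 12, 171--178.
\item Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{Journal of the Royal Statistical Society, Series B} 61, 579--602.
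\item Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.
\item Ben Arous, G., Mei, S., Montanari, A. and Nica, M. (2019). The landscape of the spiked tensor model. \emph{Communications on Pure and Applied Mathematics} 72, 2282--2330.
\item Chiogna, M. (2005). A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. \emph{Statistical Methods and Applications} 14, 331--341.
\item Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. \emph{Advances in Mathematics} 334, 389--416.
\item Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. \emph{Bernoulli} 18, 747--763.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
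\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics} 46, 2747--2774.
\item Mondal, S. and Genton, M. G. (2024). A multivariate skew-normal-Tukey-$h$ distribution. \emph{Journal of Multivariate Analysis} 200, 105260. arXiv:2310.11779.
\item Pewsey, A. (2000). Problems of inference for Azzalini's skew-normal distribution. \emph{Journal of Applied Statistics} 27, 859--870.
\item Ros, V., Ben Arous, G., Biroli, G. and Cammarota, C. (2019). Complex energy landscapes in spiked-tensor and simple glassy models: ruggedness, arrangements of local minima, and phase transitions. \emph{Physical Review X} 9, 011003.
\item Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics} 24, 130--132.
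\item Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. \emph{Annals of Probability} 45, 3385--3450.
\item Sun, Y., Babu, P. and Palomar, D. P. (2016). Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. \emph{IEEE Transactions on Signal Processing} 64, 3576--3590.
\item Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Annals of Statistics} 11, 95--103.
\item Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{Journal of the Royal Statistical Society, Series B} 79, 1269--1292.
\end{description}}

\end{document}
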